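# Persistent convexity of homogeneous probability constraints with elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Many probability constraints define convex sets once the safety level exceeds a threshold. We ask whether convexity at one level implies convexity at all higher levels. We consider constraints that are sublinear in the decision and, separately, in a centered elliptical random vector of dimension $m\ge2$ with a smooth positive generator. Centered random technology matrices with a positive right-hand side are the main example. We give a necessary and sufficient condition on the radial distribution for the implication to hold throughout this class, from a given level above $1/2$ onwards. For Student vectors with $\nu$ degrees of freedom, the smallest such level is the value of the univariate Student distribution function at $\sqrt{\nu(m+1)/(\nu+1)}$. It lies strictly below the best convexity threshold for the class, and it is less than one even for $\nu\le1$, where no such threshold exists. For Gaussian vectors, the sets of levels at which a constraint of the class is convex are exactly the closed subsets of $(0,1)$ containing $[\Phi(\sqrt{m+1}),1)$.

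**Keywords** Probability constraints · Eventual convexity · Elliptical distributions · Quantile functions

**Mathematics Subject Classification** 90C15 · 90C25 · 60E15

## 1 Introduction

### 1.1 Probability constraints and their safety level

Given a mapping $g$, a random vector $\xi\in\mathbb R^m$ and a convex set $X\subseteq\mathbb R^n$, a probability constraint with safety level $p\in(0,1)$ defines the feasible set
$$M(p):=\{x\in X:\ \mathbb P[g(x,\xi)\le0]\ge p\}.$$
This set may be non-convex even if $g$ is linear in $x$. For a single linear inequality with Gaussian coefficients, it is convex when $p\ge1/2$ [8], and Henrion [6] identified the exact range of convex levels for individual linear constraints.

For systems of inequalities, the available results mostly establish *eventual convexity*: $M(p)$ is convex for all $p$ above a computable threshold. This was done by Henrion and Strugarek [7] for independent components, and by van Ackooij and Malick [12] for non-separable systems with elliptical distributions. Extensions appear in [10,13]. In risk management, the related property of subadditivity of quantiles has been studied as $p\to1$ [2], and sub- and superadditivity have been studied at all levels simultaneously [1].

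### 1.2 Convexity as the safety level varies

Van Ackooij and Malick observe a gap between their certified threshold and the level at which convexity appears to start in a numerical example [12, Sections 5.1 and 6]. This raises a prior question: does a constraint have a threshold of its own, separating the convex levels from the non-convex ones? In other words, what is the structure of
$$\mathcal C:=\{p\in(0,1):\ M(p)\text{ is convex}\}\,?$$
We say that convexity is *persistent from* $\bar p$ if
$$p\in\mathcal C\ \text{ and }\ \bar p\le p\le p'<1\quad\Longrightarrow\quad p'\in\mathcal C .$$
Persistence allows one to tighten a convex model without checking its convexity again. We know of no earlier study of this property for systems of inequalities.

We answer the question for the homogeneous systems defined in Section 1.3, a class containing both applications of [12]. The answer depends on the tail of the radial distribution function $F$.

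(i) Persistence from a given level above $1/2$ holds throughout the class if and only if, for some $\tau\ge0$, the function $F(r)+\tau rF'(r)$ is non-decreasing in $r$ and concave in $1/r$ beyond the corresponding radius (Theorem 4.1). The case $\tau=0$ is the revealed concavity of [12]. Positive values of $\tau$ require heavy tails.

(ii) For Student vectors there are two explicit, optimal levels $p^-<p^+\le1$. From $p^+$ onwards, convexity always holds. On $[p^-,p^+)$ it may fail, but it is persistent. Below $p^-$, the non-convex levels can form any open set.

(iii) For Gaussian vectors the two levels merge at the certificate $\Phi(\sqrt{m+1})$ given by [12, Corollary 4.3]. This certificate and closedness are the only restrictions on $\mathcal C$ (Corollary 4.3).

Prescribing $\mathcal C$ exactly uses general homogeneous systems with two decision variables. With finitely many linear inequalities on an orthant, we prescribe it approximately (Theorem 4.2).

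Section 2 restates the problem in terms of quantiles. Section 3 develops two tools, one that propagates convexity and one that destroys it at chosen levels. Section 4 contains the main results, and Section 5 gives examples.

### 1.3 Preliminaries: notation and standing assumptions

Throughout, $m\ge2$ and $\xi$ has density $\theta(\|z\|^2)$, where the generator $\theta$ is positive and of class $C^2$ on $[0,\infty)$. A non-singular scatter matrix can be absorbed into $g$. We write $\Phi_\xi$ for the distribution function of $\xi_1$, $\Phi$ for the standard normal one, and $\mathbb S$ for the unit sphere of $\mathbb R^m$.

A *gauge* is a sublinear function $\mathbb R^m\to\mathbb R_+$. It is *positive* if it vanishes only at $0$. A *homogeneous system* on a convex cone $X$ is a mapping $g=N-1$, where $N\colon X\times\mathbb R^m\to\mathbb R_+$ is sublinear in each argument separately. We write $N_x=N(x,\cdot)$. The system is *linear* if
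$$N(x,z)=\max\{0,\ x^{\mathsf T}A_1z,\dots,x^{\mathsf T}A_kz\}\tag{1}$$
for finitely many matrices $A_i$. This describes the constraints $A(\xi)x\le b$ with $A(\cdot)$ linear and $b>0$. The quadratic constraint of [12, Section 5.2], which originates in [11], becomes a homogeneous system after taking a square root.

## 2 Elliptical random vectors and quantile functions

We first express convexity of $M(p)$ through quantiles, and then compute the second derivative of a quantile.

### 2.1 Reformulation with quantiles

We use the spherical-radial representation $\xi=\mathcal R\zeta$, where $\zeta$ is uniform on $\mathbb S$ and independent of $\mathcal R=\|\xi\|$; see [3]. Let $F$ be the distribution function of $\mathcal R$. With $D=r\,\frac{d}{dr}$, set
$$h(r):=DF(r)=\frac{2\pi^{m/2}}{\Gamma(m/2)}\,r^m\theta(r^2),\qquad h_1:=h+Dh .$$
Then $h>0$ on $(0,\infty)$ and $\int_0^\infty h(r)\,dr/r=1$.

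For a continuous, positively homogeneous function $N\ge0$ and $s>0$, we have
$$\mathbb P[N(\xi)\le s]=\mathbb E\,F\big(s/N(\zeta)\big),\tag{2}$$
with $F(\infty)=1$. Let $q_p(N):=\inf\{s>0:\mathbb P[N(\xi)\le s]\ge p\}$. The map $q_p$ is monotone and positively homogeneous.

**Lemma 2.1** *For a homogeneous system, $p\in\mathcal C$ if and only if $x\mapsto q_p(N_x)$ is subadditive on $X$. The set $\mathcal C$ is closed in $(0,1)$. Moreover, every gauge $N$ satisfies*
$$q_p(N)\ge t\max_{\mathbb S}N\qquad\text{whenever } t>0\text{ and }p\ge\Phi_\xi(t).\tag{3}$$

*Proof* We have $M(p)=\{x\in X:q_p(N_x)\le1\}$, so $q_p(N_x)$ is the Minkowski functional of $M(p)$. This gives the first claim. For $N\ne0$, the function (2) is strictly increasing in $s$. Hence $q_p(N)$ is continuous in $p$, and $\mathcal C$ is closed.

Inequality (3) is the half-space comparison of [12]. Let the maximum $\sigma$ of $N$ on $\mathbb S$ be attained at $v$. A subgradient $a$ of $N$ at $v$ satisfies $a^{\mathsf T}v=\sigma$ and $\|a\|\le\sigma$, so $a=\sigma v$. Thus $N(\xi)\ge\sigma v^{\mathsf T}\xi$, which gives (3). □

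### 2.2 Curvature of a quantile

The next lemma is a spherical-radial form of the formulas for derivatives of quantiles in [5] and [4, Theorem 1.1]. Dots denote derivatives in a real parameter $y$.

**Lemma 2.2** *Let $N_y$ be positive functions on $\mathbb S$, extended homogeneously, with $N,\dot N,\ddot N$ jointly continuous in $y$ and $v\in\mathbb S$. Then $q(y)=q_p(N_y)$ is of class $C^2$. With $r=q/N_y(\zeta)$,*
$$\mathbb E[h(r)]\,\frac{\dot q}{q}=\mathbb E\Big[h(r)\frac{\dot N}{N}\Big],\qquad
\mathbb E[h(r)]\,\frac{\ddot q}{q}=\mathbb E\Big[h(r)\frac{\ddot N}{N}\Big]-\mathbb E\Big[h_1(r)\Big(\frac{\dot N}{N}-\frac{\dot q}{q}\Big)^2\Big].\tag{4}$$

*Proof* The implicit function theorem applies to $\mathbb EF(r)=p$. Put $\Delta=\dot r/r=\dot q/q-\dot N/N$. Differentiating twice gives $\mathbb E[h(r)\Delta]=0$ and $\mathbb E[Dh(r)\Delta^2+h(r)\dot\Delta]=0$. It remains to substitute $\dot\Delta=\ddot q/q-\ddot N/N+\Delta^2-2\Delta\dot q/q$. □

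## 3 Propagation and loss of convexity

Section 3.1 introduces the condition on $F$, and Section 3.2 shows that it propagates subadditivity to higher levels. Section 3.3 constructs the systems needed for the converse.

### 3.1 A corrected form of revealed concavity

**Definition 3.1 (Corrected concavity)** Let $t>0$ and $\tau\ge0$, and put $F_\tau:=F+\tau h$. We call $F$ *$\tau$-corrected-concave beyond $t$* if $F_\tau$ is non-decreasing on $[t,\infty)$ and $s\mapsto F_\tau(1/s)$ is concave on $(0,1/t]$.

For $\tau=0$ this is $(-1)$-revealed-concavity [12, Definition 3.1]. When $r=1/s$, we have $\frac{d^2}{ds^2}=r^2(1+D)D$. The definition is therefore equivalent to
$$h+\tau Dh\ge0\quad\text{and}\quad h_1+\tau Dh_1\le0\qquad\text{on }[t,\infty).\tag{5}$$

**Example 3.1 (Student and Gaussian vectors)** For a Student vector with $\nu>0$ degrees of freedom, $\theta(u)$ is proportional to $(1+u/\nu)^{-(m+\nu)/2}$. With $\beta=r^2/(\nu+r^2)$, we have
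$$Dh=(m-(m+\nu)\beta)h,\qquad D\beta=2\beta(1-\beta).$$
The first inequality in (5) thus holds exactly when $\tau\le1/\nu$. The expression $h_1+\tau Dh_1$ is affine in $\tau$. Its values at $\tau=0$ and $\tau=1/\nu$ are
$$\big(m+1-(m+\nu)\beta\big)h\qquad\text{and}\qquad\frac{m+\nu}{\nu}(1-\beta)\big(m+1-(m+\nu+2)\beta\big)h .$$
Hence (5) holds for some $\tau\ge0$ if and only if $t\ge t^-$, and for $\tau=0$ if and only if $t\ge t^+$, where
$$t^-:=\sqrt{\frac{\nu(m+1)}{\nu+1}},\qquad t^+:=\sqrt{\frac{\nu(m+1)}{\nu-1}}\quad(t^+:=\infty\text{ if }\nu\le1).\tag{6}$$

For a Gaussian vector, $Dh=(m-r^2)h$, which forces $\tau=0$. The same conclusions hold with $t^-=t^+=\sqrt{m+1}$.

In both cases $h_1\le(m+1)h$, and we set $p^\pm:=\Phi_\xi(t^\pm)$. □

### 3.2 Propagation of subadditivity

We view a quantile as the solution of a differential equation in the risk $1-p$. Corrected concavity gives this equation a convex right-hand side. The principle that such equations preserve convexity is known (see, e.g., [9]), and we carry out the comparison directly.

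**Theorem 3.1 (Propagation)** *Let $F$ be $\tau$-corrected-concave beyond $t$, and let $N,N_0,N_1$ be gauges with $N\le N_0+N_1$. If*
$$q_p(N)\le q_p(N_0)+q_p(N_1)\tag{7}$$
*holds at some level $p\ge\Phi_\xi(t)$, then it holds at every higher level. If $\tau=0$, it holds for all $p\ge\Phi_\xi(t)$.*

*Proof* By monotonicity of $q_p$, we may assume $N_0,N_1\ne0$. If $\tau>0$, monotonicity of $F_\tau$ shows that $h$ has a limit at infinity. This limit is $0$ because $\int h(r)\,dr/r<\infty$. So in all cases the function $s\mapsto1-F_\tau(1/s)$, extended by $0$ at $s=0$, is continuous, convex and non-decreasing on $[0,1/t]$. For a gauge $Y$, put
$$\Psi(Y):=\mathbb P[Y(\xi)>1],\qquad U(Y):=\mathbb E\big[1-F_\tau(1/Y(\zeta))\big].$$

For $0<\varepsilon\le1-\Phi_\xi(t)$ and $i=0,1$, define
$$q_i=q_{1-\varepsilon}(N_i),\qquad\lambda_i=\frac{q_i}{q_0+q_1},\qquad Y_i=\frac{N_i}{q_i},\qquad Y=\frac{N}{q_0+q_1}.$$
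By (3), $q_i>0$ and $Y_i\le1/t$ on $\mathbb S$. By continuity of (2), $\Psi(Y_i)=\varepsilon$. Since $Y\le\lambda_0Y_0+\lambda_1Y_1$, we obtain
$$U(Y)\le\lambda_0U(Y_0)+\lambda_1U(Y_1).\tag{8}$$
Inequality (7) at level $1-\varepsilon$ is equivalent to $e(\varepsilon):=\Psi(Y)-\varepsilon\le0$. If $\tau=0$, then $U=\Psi$, and (8) proves this.

Now let $\tau>0$, and put $H(Y):=\mathbb E\,h(1/Y(\zeta))$ with $h(\infty)=0$. Since $h$ is bounded and continuous, we may differentiate under the expectation, and we have
$$\lambda\frac{d}{d\lambda}\Psi(\lambda Y)=H(\lambda Y),\qquad\tau H=\Psi-U.$$
In particular $\varepsilon-U(Y_i)=\tau H(Y_i)>0$. Hence $q_i$ is of class $C^1$ in $\varepsilon$, with $-q_i'/q_i=1/H(Y_i)$. The function $u\mapsto\tau/(\varepsilon-u)$ is convex and increasing for $u<\varepsilon$, so (8) gives
$$-\frac{q_0'+q_1'}{q_0+q_1}=\sum_{i=0,1}\lambda_i\frac{\tau}{\varepsilon-U(Y_i)}\ \ge\ \frac{\tau}{\varepsilon-U(Y)} .$$
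It follows that
$$e'=-H(Y)\frac{q_0'+q_1'}{q_0+q_1}-1\ \ge\ \frac{\Psi(Y)-U(Y)}{\varepsilon-U(Y)}-1=\frac{e}{\varepsilon-U(Y)}.$$
The coefficient $a(\varepsilon)=1/(\varepsilon-U(Y))$ is continuous, and $e\exp(-\int a)$ is non-decreasing. Therefore $e(\varepsilon_0)\le0$ implies $e(\varepsilon)\le0$ for all $\varepsilon\le\varepsilon_0$. □

### 3.3 Linear systems with prescribed curvature

We now show that the two terms in the second formula of (4) can be concentrated at chosen radii and weighted independently. We perturb the box
$$K=K(a,L):=\{z:\ z_1\le a,\ \|z\|_\infty\le L\},\qquad0<a\le L.$$
Let $N_K$ be its gauge. Since $m\ge2$, the ray function $\rho=1/N_K$ takes every value in $[a,L]$ on $\mathbb S$. The function $\pi_K(s):=\mathbb P[\xi\in sK]$ is an increasing homeomorphism from $[0,\infty)$ onto $[0,1)$, and
$$\pi_K(s)\uparrow\Phi_\xi(as)\quad\text{as }L\to\infty,\qquad s>0.\tag{9}$$

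A *profile* for $K$ is a finite sum
$$\Gamma(s)=s^{-m}\sum_l\big(b_l\,h(sr_l)-c_l\,h_1(sr_l)\big),\qquad b_l,c_l\ge0,\quad r_l\in[a,L].$$
The functions $s^{-m}h(sr)$ and $s^{-m}h_1(sr)$ extend continuously to $\{s\ge0,\ r>0\}$, and the first is positive there. In particular, profiles are continuous on $[0,\infty)$.

**Proposition 3.1 (Realization of profiles)** *Let $\Gamma_1,\dots,\Gamma_J$ be profiles for $K$. Let $I^+,I^-\subset[0,\infty)$ be compact sets with $\min_i\Gamma_i>0$ on $I^+$ and $\min_i\Gamma_i<0$ on $I^-$. Then there are $\delta>0$ and positive gauges $N_y$, $y\in[-\delta,\delta]^J$, such that:*

*(a) $N_y(z)$ is a maximum of finitely many functions affine in $y$ and linear in $z$;*

*(b) for $s>0$ and $p=\pi_K(s)$, the function $y\mapsto q_p(N_y)$ is convex if $s\in I^+$, and strictly concave in one of the coordinates if $s\in I^-$.*

*Consequently, there is a linear system on $\mathbb R_+^{J+1}$ for which $\mathcal C$ contains $\pi_K(I^+)\setminus\{0\}$ and is disjoint from $\pi_K(I^-)$.*

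*Proof* **Step 1: construction.** Index the terms of all the profiles by $l$, and let $i(l)$ be the index of the profile containing term $l$. Choose $v_l\in\mathbb S$ with $\rho(v_l)=r_l$. The sign conditions on $I^\pm$ survive small changes of the $r_l$, so we may assume that the $v_l$ are distinct.

Choose unit vectors $w_l\perp v_l$. In the coordinates $v=uw_l+\sqrt{1-u^2}\,v'$, the law of $\zeta$ is $(1-u^2)^{(m-3)/2}du\,d\sigma_l(v')$. Here $\sigma_l$ is a positive multiple of the uniform measure on $\mathbb S\cap w_l^\perp$.

Let $z'$ list the coordinates of $z$ in an orthonormal basis of $v_l^\perp$. For $\eta>0$, consider the bump
$$\max\{v_l^{\mathsf T}z,\ \|z'\|_1/\eta\}-\|z'\|_1/\eta .$$
It is a difference of two polyhedral gauges, and its support in $\mathbb S$ shrinks to $v_l$ as $\eta\to0$. Take $\eta$ so small that these supports are disjoint. Let $f_l$ and $e_l$ be the non-negative multiples of the bump with
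$$\mathbb E[(\rho f_l)^2(\zeta)]=c_l,\qquad\int\rho\,e_l^2\,d\sigma_l=b_l.$$

Let $W$ be a large multiple of the sum of all the polyhedral gauges just used. Then, for all $|\alpha_l|,|\alpha_l'|\le1$, the function $W+\sum_l(\alpha_lf_l+\alpha_l'e_l)$ is a combination of these gauges with non-negative coefficients that are affine in $(\alpha,\alpha')$. For $0<\delta\le1$ and $\|y\|_\infty\le\delta$, define
$$N_y(z):=N_K(z)+\delta W(z)+\sum_l\Big[y_{i(l)}f_l(z)+\delta\Big(w_l^{\mathsf T}z+\frac{y_{i(l)}}{\sqrt\delta}\,e_l(z)\Big)_+\Big].\tag{10}$$
A sum of positive parts is the maximum of the sums over all subsets of indices. By the choice of $W$, it follows that $N_y$ is a gauge, that $N_y\ge N_K$, and that (a) holds.

**Step 2: the limit $\delta\to0$.** On $\mathbb S$, replace $(\cdot)_+$ in (10) by its convolution with a continuous probability density $\chi$ supported in $[-\delta,\delta]$. Call the result $\widetilde N$, and differentiate it along a unit vector $d\in\mathbb R^J$. With $f_d=\sum_ld_{i(l)}f_l$,
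$$\widetilde N=N_K+O(\delta),\qquad\dot{\widetilde N}=f_d+O(\sqrt\delta),\qquad\ddot{\widetilde N}=\sum_ld_{i(l)}^2\,e_l^2\,\chi\Big(w_l^{\mathsf T}v+\frac{y_{i(l)}}{\sqrt\delta}e_l\Big).$$
In this step $\eta$ is fixed, and all estimates are uniform in $y$, $d$ and $\chi$.

Each $e_l$ is Lipschitz. For fixed $v'$, the argument of $\chi$ is therefore $u+O(\sqrt\delta)$, with derivative $1+O(\sqrt\delta)$ almost everywhere on $|u|\le1/2$. By a change of variable, the law of $\zeta$ weighted by this factor $\chi(\cdot)$ converges weakly to $\sigma_l$. The convergence is uniform on bounded equicontinuous families of test functions.

Fix $\bar s>0$ with $I^+\cup I^-\subseteq[0,\bar s]$. For $0<s\le\bar s$, let $q$ be the quantile of $\widetilde N$ at level $\pi_K(s)$. Monotonicity and homogeneity give $q=s(1+O(\delta))$. By Lemma 2.2, the quantity
$$s^{-m}\,\mathbb E[h(r)]\,\ddot q/q\tag{11}$$
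converges as $\delta\to0$, uniformly also in $s$, to
$$s^{-m}\Big(\sum_ld_{i(l)}^2\int h(s\rho)\,\rho\,e_l^2\,d\sigma_l-\mathbb E\big[h_1(s\rho)(\rho f_d-\bar f)^2\big]\Big),\qquad\bar f:=\frac{\mathbb E[h(s\rho)\rho f_d]}{\mathbb E[h(s\rho)]}.\tag{12}$$

**Step 3: the limit $\eta\to0$.** The functions $f_d$ are bounded in $L^2$, and the measure of their support tends to zero. Hence $\bar f\to0$ by the Cauchy–Schwarz inequality. Since the bumps have disjoint supports, (12) tends to $\sum_id_i^2\Gamma_i(s)$, uniformly in $s$ and $d$.

Fix $\eta$ small, and then $\delta$ small. There is a constant $c>0$, independent of $y$ and $\chi$, with the following two properties. For $s\in I^+$, (11) is at least $c$ for every $d$. For $s\in I^-$, it is at most $-c$ when $d$ is the coordinate vector of an index minimizing $\Gamma_i(s)$. For fixed $s>0$, the factor multiplying $\ddot q$ in (11) is positive and bounded uniformly in $y$ and $\chi$. Letting the support of $\chi$ shrink to $\{0\}$ now proves (b).

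Finally, choose affinely independent points $y^0,\dots,y^J$ in the cube. For $x\in\mathbb R_+^{J+1}\setminus\{0\}$, put $y(x)=\sum_jx_jy^j/\|x\|_1$ and $N(x,z)=\|x\|_1N_{y(x)}(z)$. By (a), this defines a linear system. Its quantile is subadditive exactly when $y\mapsto q_p(N_y)$ is convex on the simplex spanned by the $y^j$. Lemma 2.1 concludes the proof. □

## 4 Persistent convexity of probability constraints

We first characterize persistence for general generators. We then describe the possible sets $\mathcal C$ for Gaussian and Student vectors.

### 4.1 A necessary and sufficient condition

**Theorem 4.1 (Persistent convexity)** *Under the assumptions of Section 1.3, the following are equivalent for each $t>0$:*

*(i) convexity is persistent from $\Phi_\xi(t)$ for every homogeneous system;*

*(ii) convexity is persistent from $\Phi_\xi(t)$ for every linear system on $\mathbb R_+^2$;*

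*(iii) $F$ is $\tau$-corrected-concave beyond $t$ for some $\tau\ge0$.*

*Proof* To see that (iii) implies (i), apply Theorem 3.1 to $N_{x+x'}\le N_x+N_{x'}$ and use Lemma 2.1. Statement (ii) is a special case of (i).

Assume (ii). Let $\mathcal K\subseteq\mathbb R^2$ be the convex cone of finite non-negative combinations of the vectors
$$\big(h(r),Dh(r)\big)\quad\text{and}\quad-\big(h_1(r),Dh_1(r)\big),\qquad r>t.$$
We claim that $(0,-1)\notin\mathcal K$.

Otherwise, some sum $\sum_l(b_lh(sr_l)-c_lh_1(sr_l))$ with $b_l,c_l\ge0$ and $r_l>t$ vanishes at $s=1$ and has derivative $-1$ there. Choose $a$ with $t<a<\min_lr_l$. By (9), we can choose $L\ge\max_lr_l$ so that $K=K(a,L)$ satisfies $\pi_K(1)>\Phi_\xi(t)$. For $s<1<s'$ close to $1$, the associated profile is positive at $s$ and negative at $s'$, and $\pi_K(s)>\Phi_\xi(t)$. Proposition 3.1 with $J=1$ then gives a linear system on $\mathbb R_+^2$ with $\pi_K(s)\in\mathcal C$ and $\pi_K(s')\notin\mathcal C$. This contradicts (ii).

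Separating $(0,-1)$ from $\mathcal K$ gives $(\alpha,\gamma)\ne(0,0)$ with $\gamma\ge0$ and
$$\alpha h+\gamma Dh\ge0,\qquad\alpha h_1+\gamma Dh_1\le0\qquad\text{on }(t,\infty).$$
If $\alpha\le0$, the first inequality forces $\gamma>0$ and $Dh\ge0$. This is impossible, since $h>0$ and $\int h(r)\,dr/r<\infty$. Thus $\alpha>0$, and (5) holds with $\tau=\gamma/\alpha$. □

For light tails, the theorem says that persistence throughout the class holds only in the range where every system is already convex.

**Corollary 4.1 (Light tails)** *Suppose that all moments of $\mathcal R$ are finite, and let $t>0$. Convexity is persistent from $\Phi_\xi(t)$ for every homogeneous system if and only if $[\Phi_\xi(t),1)\subseteq\mathcal C$ for every homogeneous system.*

*Proof* If (5) holds with $\tau>0$, then $r^{1/\tau}h(r)$ is non-decreasing on $[t,\infty)$, so $\mathbb E\mathcal R^{1/\tau}=\infty$. Persistence therefore forces $\tau=0$, and Theorem 3.1 gives the inclusion. The converse is immediate. □

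**Corollary 4.2 (Student and Gaussian vectors)** *Let $\xi$ be a Student or Gaussian vector. For every homogeneous system there is $p_0\in[p^-,p^+]$ such that $\mathcal C\cap[p^-,1)=[p_0,1)$. The value $p_0=1$ stands for the empty set.*

*Proof* By Example 3.1 and Theorem 4.1, convexity is persistent from $p^-$. Theorem 3.1 with $\tau=0$ gives $[p^+,1)\subseteq\mathcal C$, and $\mathcal C$ is closed by Lemma 2.1. □

### 4.2 Prescribing the convex levels

In this section $\xi$ is a Student or Gaussian vector. We begin with linear systems.

**Theorem 4.2 (Linear systems)**

*(a) Let $B\subseteq O\subseteq(0,p^-)$, with $B$ non-empty and compact and $O$ open. There is a linear system on some $\mathbb R_+^n$ such that $B\subseteq(0,1)\setminus\mathcal C\subseteq O$. If $B$ is a single point, one can take $n=2$.*

*(b) Let $p^-\le p<p'<1$ and $p<p^+$. There is a linear system on $\mathbb R_+^2$ such that $p\notin\mathcal C$ and $[p',1)\subseteq\mathcal C$.*

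*Proof* We take $K=K(1,L)$. For $1<\lambda\le L$ and $b>0$, we use the profiles
$$s^{-m}\big(b\,h(\lambda s)-h_1(s)\big).$$
They have the sign of $b-G_\lambda(s)$, where $G_\lambda(s):=h_1(s)/h(\lambda s)$ is extended continuously to $s=0$.

Put $\kappa=\lambda^2-1$ and $\beta=s^2/(\nu+s^2)$. In the Student and Gaussian cases respectively, $\lambda^mG_\lambda(s)$ equals
$$\big(m+1-(m+\nu)\beta\big)(1+\kappa\beta)^{(m+\nu)/2}\qquad\text{and}\qquad(m+1-s^2)\,e^{\kappa s^2/2}.$$
For $s>0$, the derivative $G_\lambda'(s)$ therefore has the sign of
$$m+1-\frac2\kappa-(m+\nu+2)\beta\qquad\text{and}\qquad m+1-\frac2\kappa-s^2 .$$
Two facts follow. First, each $s_0\in(0,t^-)$ is the unique maximizer of $G_\lambda$ on $[0,\infty)$ for a value $\lambda=\lambda(s_0)$ that increases with $s_0$. Second, every $G_\lambda$ is positive on $[0,t^+)$ and strictly decreasing on $[t^-,\infty)$.

(a) Choose $\bar s\in(0,t^-)$ with $\Phi_\xi(\bar s)>\max B$. By (9), choose $L\ge\lambda(\bar s)$ with $\pi_K(\bar s)>\max B$. The sets
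$$I^-=\pi_K^{-1}(B)\subset(0,\bar s),\qquad I^+=\pi_K^{-1}\big([0,p^-]\setminus O\big)$$
are compact and disjoint. For $s_0\in I^-$, take $\lambda=\lambda(s_0)$ and $b>0$ with $\max_{I^+}G_\lambda<b<G_\lambda(s_0)$. The resulting profile is positive on $I^+$ and negative near $s_0$. Finitely many of these neighbourhoods cover $I^-$. Proposition 3.1 gives a system that is non-convex on $B$ and convex on $(0,p^-]\setminus O$. In particular $p^-\in\mathcal C$, so $[p^-,1)\subseteq\mathcal C$ by Corollary 4.2.

(b) Put $s=\pi_K^{-1}(p)$ and $s'=\pi_K^{-1}(p')$. By (9), we have $t^-\le s<t^+$ for large $L\ge2$. Thus $G_2(s)>\max\{0,G_2(s')\}$. Choose $b$ strictly between these two numbers, and apply Proposition 3.1 and Corollary 4.2. □

To prescribe $\mathcal C$ exactly, we place countably many of these systems in adjacent sectors of the plane. Let
$$u_{-1}=(0,-1),\qquad u_j=(2^j,4^j)\quad(j\ge0).$$

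**Lemma 4.1 (Gluing)** *Let $\alpha_j\colon[0,1]\to(0,c]$, $j\ge0$, be convex functions with $\alpha_j(1)=\alpha_{j+1}(0)$, whose logarithms are $\frac1{10}$-Lipschitz. Put $\alpha_{-1}\equiv\alpha_0(0)$. Define $f\colon\mathbb R^2\to\mathbb R_+$ by*
$$f(au_j+bu_{j+1})=(a+b)\,\alpha_j\Big(\frac{b}{a+b}\Big)\qquad(j\ge-1,\ a,b\ge0,\ a+b>0),\tag{13}$$
*together with $f(0,x_2)=0$ for $x_2\ge0$ and $f(-x_1,x_2)=f(x_1,x_2)$. Then $f$ is sublinear.*

*Proof* The function $f$ is positively homogeneous, and it is convex on each sector as a perspective function. For $j\ge0$, the Lipschitz bound gives $f'(u_j;u_{j\pm1})\ge\frac9{10}f(u_j)$ for the one-sided directional derivatives.

We have $u_j=\mu u_{j-1}+\mu'u_{j+1}$, where $(\mu,\mu')=(1,\frac12)$ for $j=0$ and $(\mu,\mu')=(\frac43,\frac16)$ for $j\ge1$. In both cases $\mu+\mu'=\frac32$. Put $w=\mu'u_{j+1}$, so that $-w=\mu u_{j-1}-u_j$. By homogeneity,
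$$f'(u_j;w)+f'(u_j;-w)\ge\Big(\frac32\cdot\frac9{10}-1\Big)f(u_j)>0 .$$
Hence $f$ is convex across the ray through $u_j$, and likewise across its mirror image. Near the negative $x_2$-axis, $f$ equals $\alpha_0(0)(2|x_1|-x_2)$, which is convex. Near the positive $x_2$-axis, $0\le f\le c|x_1|$.

So, along a line avoiding the origin, $f$ is continuous and locally convex except possibly at one point, where it attains its minimum $0$. It is therefore convex on that line. On lines through the origin, convexity follows from homogeneity and $f\ge0$. □

**Theorem 4.3 (Arbitrary sets of convex levels)** *Let $\xi$ be a Student or Gaussian vector.*

*(a) Every closed subset of $(0,1)$ containing $[p^-,1)$ is the set $\mathcal C$ of a homogeneous system on $\mathbb R^2$.*

*(b) For every $p_0\in[p^-,p^+]$, there is a homogeneous system on $\mathbb R^2$ with $\mathcal C\cap[p^-,1)=[p_0,1)$.*

*Proof* A *block* is a family $(A_y)_{y\in[0,1]}$ of positive gauges, bounded by the Euclidean norm, such that for each $z\ne0$ the function $y\mapsto A_y(z)$ is convex and has a $\frac1{10}$-Lipschitz logarithm. Then $y\mapsto\log q_p(A_y)$ is also $\frac1{10}$-Lipschitz. The *defect set* of a block consists of the levels $p$ for which $y\mapsto q_p(A_y)$ is not convex. It is open, by continuity in $p$.

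**Step 1: connecting blocks.** Let $A,A'\le\|\cdot\|$ be positive gauges with $|A'-A|\le\eta A$, where $\eta=1/(40(m+1))$. Set
$$A_y=(1-y)(1-\eta y)A+yA'.$$
Then $A/2\le A_y\le2A$, $|\dot A_y|\le4\eta A_y$ and $\ddot A_y\ge\eta A_y$. So this is a block from $A$ to $A'$. By (4) and $h_1\le(m+1)h$, its quantiles satisfy
$$\ddot q/q\ \ge\ \eta-(m+1)(4\eta)^2>0$$
at every level, because the $h$-weighted variance of $\dot A_y/A_y$ is at most $(4\eta)^2$. Its defect set is thus empty. By subdividing the segment between them, any two positive gauges bounded by $\|\cdot\|$ can be joined by finitely many such blocks.

**Step 2: countable unions.** Given a sequence of blocks, insert connecting blocks to obtain a sequence $A^{(j)}$ with $A^{(j)}_1=A^{(j+1)}_0$. Put $N(\cdot,0)=0$. For $z\ne0$, define $N(\cdot,z)$ by Lemma 4.1 with $\alpha_j(y)=A^{(j)}_y(z)$. This is a homogeneous system on $\mathbb R^2$, since each $N_x$ is a non-negative multiple of a gauge.

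Its quantile $x\mapsto q_p(N_x)$ is given by the same construction with $\alpha_j(y)=q_p(A^{(j)}_y)\le q_p(\|\cdot\|)$. By Lemma 4.1, the quantile is sublinear if all these $\alpha_j$ are convex. The converse follows by restriction to the segments $[u_j,u_{j+1}]$. Hence $(0,1)\setminus\mathcal C$ is exactly the union of the defect sets of the given blocks.

**Step 3: choice of the blocks.** The two-variable systems of Theorem 4.2 come from families $N_y$ of Proposition 3.1 with $J=1$. Restrict such a family to a short interval, reparametrize it affinely by $[0,1]$, and multiply it by a small positive constant. The result is a block. These operations preserve convexity of the quantile at the convex levels, and its strict concavity at the prescribed non-convex level.

For (a), let $O\subseteq(0,p^-)$ be the complement of the given set. If $O$ is empty, use constant blocks. Otherwise, Theorem 4.2(a) gives for each $p\in O$ a block whose defect set contains $p$ and lies in $O$. Countably many of these open sets cover $O$, and Step 2 applies.

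For (b), the case $p_0=p^-$ follows from (a). Otherwise, take a strictly increasing sequence $(p_j)_{j\ge1}$ in $[p^-,p_0)$ that tends to $p_0$. Theorem 4.2(b) gives blocks whose defect sets contain $p_j$ and avoid $[p_{j+1},1)$. Step 2 and Corollary 4.2 finish the proof. □

In particular, neither $p^-$ nor $p^+$ can be lowered for the class of homogeneous systems. In the Gaussian case the description is complete.

**Corollary 4.3 (Gaussian classification)** *Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, $m\ge2$. A subset of $(0,1)$ is the set $\mathcal C$ of some homogeneous system if and only if it is closed in $(0,1)$ and contains $[\Phi(\sqrt{m+1}),1)$. Two decision variables suffice.*

*Proof* Here $p^-=p^+=\Phi(\sqrt{m+1})$. Combine Lemma 2.1, Corollary 4.2 and Theorem 4.3(a). □

For instance, the convex levels below the certificate can form a single point or a Cantor set.

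## 5 Illustrative examples

We first specialize persistence to Student technology matrices. We then give a small Gaussian system that loses and regains convexity.

### 5.1 Student technology matrices

Theorem 3.1 involves only two decisions at a time. For linear systems, this gives a level that does not grow with the number of decision variables.

**Proposition 5.1** *Consider a linear system (1) with $k$ rows, where $\xi$ is a Student vector with $\nu>0$ degrees of freedom. Convexity is persistent from*
$$\bar p=\Phi_\xi\left(\sqrt{\frac{\nu\,(\min\{m,2k\}+1)}{\nu+1}}\right).$$
*If $x\mapsto(\mathbb E\,N(x,\zeta)^\nu)^{1/\nu}$ is not convex, which can happen only for $\nu<1$, then $M(p)$ is non-convex for every $p\in[\bar p,1)$.*

*Proof* Fix $x,x'\in X$. Choose a subspace of dimension $\min\{m,2k\}$ containing all the vectors $A_i^{\mathsf T}x$ and $A_i^{\mathsf T}x'$. The gauges $N_x$, $N_{x'}$ and $N_{x+x'}$ depend only on the orthogonal projection onto this subspace. The projection of $\xi$ is again a Student vector with $\nu$ degrees of freedom. Theorem 3.1 and Example 3.1, applied in the subspace, give the first claim.

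The function $r^\nu(1-F(r))$ is bounded and tends to some $c>0$ as $r\to\infty$. By (2) and dominated convergence,
$$(1-p)\,q_p(N_x)^\nu\to c\,\mathbb E\,N(x,\zeta)^\nu\qquad\text{as }p\to1.$$
Convexity at one level $p\ge\bar p$ would persist, and would pass to the limit function $(\mathbb E\,N(x,\zeta)^\nu)^{1/\nu}$. For $\nu\ge1$, this function is always convex by Minkowski's inequality. □

The numerical example of [12, Section 5.1] has $\nu=2$ and noise dimension $m=4$. For these parameters,
$$p^-=\tfrac12+\tfrac12\sqrt{5/8}\approx0.895,\qquad p^+=\tfrac12+\tfrac12\sqrt{5/6}\approx0.956 .$$
The smaller certificate $0.8263$ printed there appears to be a numerical slip: the bound (39) of [12], from which it is computed, is at least $61/72\approx0.847$ for every value of its free parameter.

For a Cauchy vector ($\nu=1$), there is no convexity threshold for the class. Convexity is nevertheless persistent from $p^-$, which is about $0.782$ when $m=2$.

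### 5.2 Three independent Gaussian rows

Let $\xi$ be standard Gaussian in $\mathbb R^4$, and consider
$$(x_1+x_2)\,\xi_1\le1,\qquad(x_1-x_2)\,\xi_2\le1,\qquad\tfrac13x_1\xi_3+x_2\xi_4\le1 .$$
For $p>1/2$ and $x=(1,y)$ with $|y|<1$, the quantile $q(y)$ solves
$$\Phi\Big(\frac{q}{1+y}\Big)\,\Phi\Big(\frac{q}{1-y}\Big)\,\Phi\Big(\frac{3q}{\sqrt{1+9y^2}}\Big)=p.$$
It is an even function of $y$. Put $s=q(0)$ and $w(r)=r\Phi'(r)/\Phi(r)$. Taking logarithms and differentiating twice shows that $\ddot q(0)$ has the sign of
$$\Lambda(s)=9\,w(3s)-2\,w(s)\big(2-s^2-w(s)\big).$$

| $s$ | level $p=\Phi(s)^2\,\Phi(3s)$ | $\Lambda(s)$ |
|---|---|---|
| $0.6$ | $0.508$ | $0.575$ |
| $1.0$ | $0.707$ | $-0.290$ |
| $1.4$ | $0.845$ | $0.088$ |

**Table 1** Rounded values of the level and of $\Lambda$.

By continuity of $\ddot q$, on a sufficiently thin cone $X=\{x:|x_2|\le\eta x_1\}$ the feasible set is convex at the first level, non-convex at the second, and convex again at the third.

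## 6 Conclusions

For homogeneous systems under the assumptions of Section 1.3, we have characterized when convexity at one safety level implies convexity at all higher ones. Student distributions have this property on an explicit range that extends below the best convexity threshold for the class. For Gaussian distributions, convexity at a level below that threshold gives no guarantee at any other level below it.

Two questions remain open. In the Student case, we have described the possible traces of $\mathcal C$ on $(0,p^-)$ and on $[p^-,1)$ separately, but not which pairs occur together when $p^-\notin\mathcal C$. For linear systems, Theorem 4.2 allows any finite number of alternations, and we do not know how many are possible with a given number of rows.
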